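# Discarding as Computing: The Long-Run Error of Online Top-$p$ Prediction Is Uncomputable in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online top-$p$ prediction in a Hidden Markov Model keeps, in each time step, only the most probable states of total mass at least $p$. Marwitz, Möller, Bender and Gehrke bound its total variation error, without observations, by $(1-p)/\gamma$, where $\gamma$ is the minimal mixing rate. We show that no algorithm can reliably sharpen this bound by inspecting the model. For $p$ close enough to one and $2(1-p)<\gamma<1$, it is undecidable whether the error in exact arithmetic tends to zero or eventually stays within a factor $1-O(1-p)$ of the bound. For all $1-p<\gamma<1$, it is undecidable whether the error never exceeds about $1-p$ or eventually stays near $(1-p)/\gamma$. The second problem becomes PSPACE-complete if its answer is promised to survive rounding. In contrast, for an open set of transition matrices of full measure, every run converges to one of finitely many cycles, and the error of rational instances can be computed to any precision.

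## 1 Introduction

Prediction in a Hidden Markov Model (HMM) multiplies a state distribution by the same matrix again and again. Marwitz et al. [1] save work by dropping unlikely events. Their offline variant, HMM$_{off}$, truncates the transition probabilities once. Their online variant, HMM$_{on}$, truncates the state distribution in every time step. For both, they prove that the error is at most $(1-p)/\gamma$, and they suggest that an agent consult this bound before truncating.

The bound can be exact or very pessimistic, even for a single matrix. Suppose the weather is sunny or stormy and changes with probability $0.1$, so that $\gamma=0.2$. Let $p=0.9$. Starting from sunshine, HMM$_{on}$ discards the storm in every step, and its error tends to $0.5$, which equals the bound. Starting from the uniform distribution, it discards nothing and makes no error.

An agent would therefore like a sharper analysis that reads the matrix and the prior and tells such cases apart. For HMM$_{off}$ with $\gamma>2(1-p)$, a short simulation does this. We show that no such analysis exists for HMM$_{on}$. Choosing which state to discard is a comparison, and one comparison per time step suffices to run any program, however fast the model mixes.

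**Contribution.** We work in the setting of the theorem in [1], that is, prediction without observations. In (i)–(iii), $p$ and $\gamma$ are fixed rationals in $(0,1)$, and $\eta>0$ is arbitrarily small.

1. There is an absolute constant $n_0$ such that, for $1-p\le 1/(4n_0)$ and $\gamma>2(1-p)$, no algorithm separates long-run error $0$ from long-run error at least $(1-2n_0(1-p))\frac{1-p}{\gamma}$ in models with $n_0$ states (Theorem 4.2).
2. For all $\gamma>1-p$, no algorithm separates error at most $1-p+\eta$ at all times from error at least $\frac{1-p}{\gamma}-\eta$ at all late times (Theorem 4.4).
3. If the answer in (ii) is promised to be insensitive to rounding, the problem is PSPACE-complete. With $n$ states, the large error may first appear after $2^{\Omega(n)}$ steps (Theorem 4.6).
4. For every $p$ and $n$, outside a closed null set of matrices, all runs converge to finitely many cycles and the error of rational instances is computable (Theorem 5.4).

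In (i) and (ii), arithmetic is exact, the matrix is fixed and strictly positive, and only the prior varies. Our $n_0$ is very large, so (i) concerns $p$ very close to one. Results (ii)–(iv) also cover values such as $p=0.9$.

**Related Work.** The top-$p$ rule comes from nucleus sampling [2], and the bound of [1] adapts the contraction argument of Boyen and Koller [3]. Other upper bounds cover filters with wrong priors or wrong transitions [4, 5] and one step of beam search [6]. We know of no earlier hardness or generic periodicity result for iterated top-$p$ truncation. For untruncated chains, exact reachability questions are at least as hard as the Skolem problem [7], but approximating the trajectory is easy when $\gamma>0$.

Piecewise affine maps and recurrent networks can simulate Turing and counter machines [8, 9, 10]. We use this standard idea, together with serial operation of a single threshold unit as in neuronal recurrences [11]. Closest in spirit is the work of Chazelle [12, 13], who shows that influence systems can be chaotic or universal and yet become asymptotically periodic under random perturbation. There, a freely designed rule selects among many matrices. Here, there is one matrix, its mixing rate is prescribed, and the nonlinearity is fixed.

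Generic periodicity is also known for several classes of piecewise contractions [14, 15, 16]. From this literature and from [12, 17] we take the plan of bounding multiplicity, counting itineraries, and estimating a measure. Those periodicity results perturb the partition or the branches of the map. We can do neither freely, since the partition is fixed and all branches share one matrix. Lemmas 5.1 and 5.3 supply the substitutes.

**Structure.** Section 2 recalls top-$p$ prediction. Section 3 shows how it runs programs. Section 4 turns their outcome into a large or small error. Section 5 treats almost every model.

## 2 Top-$p$ Prediction in Hidden Markov Models

Without observations, only the hidden chain matters. It has a set $S$ of $n\ge2$ states, a column-stochastic matrix $T$, and a prior $P_0$. The exact prediction is $P_t=T^tP_0$. We write $\varepsilon=1-p\in(0,1)$ and $\delta(x,x')=\frac12\|x-x'\|_1$. The distribution $x$ conditioned on $Y\subseteq S$ is $x|_Y$, and the point mass at $i$ is $\mathbf 1_i$.

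**Definition 2.1 (Minimal Mixing Rate [3]).** The minimal mixing rate of $T$ is $\gamma=\min_{j,j'}\sum_i\min\{T_{ij},T_{ij'}\}$.

We use the standard inequality $\delta(Tx,Tx')\le(1-\gamma)\delta(x,x')$.

**Definition 2.2 (Run of HMM$_{on}$ [1]).** Sort the states by decreasing mass under $x$. The *top-$p$ set* is the shortest initial segment of mass at least $p$. Equivalently, as many of the lightest states are *discarded* as fit into mass $\varepsilon$. A *run* is given by
$$x_0=P_0,\qquad Q_t=x_t|_{Y_t},\qquad x_{t+1}=TQ_t,$$
where $Y_t$ is the top-$p$ set of $x_t$. Its *error* is $e_t=\delta(P_t,Q_t)$.

Our results hold for every way of breaking ties, except that algorithms assume a computable one. The theorem of [1] states that $e_t\le\varepsilon/\gamma$.

**Example 2.3 (The Offline Error Is Easy).** HMM$_{off}$ truncates the prior and each column of $T$, moving each column by at most $\varepsilon$. Its matrix thus has mixing rate at least $\gamma-2\varepsilon$. If $\gamma>2\varepsilon$, its error changes by at most $2(1-\gamma+2\varepsilon)^t$ after time $t$. Hence $O(\log(1/\eta)/(\gamma-2\varepsilon))$ steps determine its largest and its limiting error up to $\eta$.

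HMM$_{on}$ also contracts when $\gamma>\varepsilon$, but only between distributions with the same top-$p$ set. This follows from the next lemma.

**Lemma 2.4.** *If $x(Y)\ge p$ and $x'(Y)>0$, then $\delta(x|_Y,x'|_Y)\le\delta(x,x')/p$.*

*Proof.* After exchanging $x$ and $x'$ if necessary, $x(Y)\ge\max\{p,x'(Y)\}$. For $i\in Y$, we then have $x_i/x(Y)-x'_i/x'(Y)\le(x_i-x'_i)/x(Y)$. Sum the positive parts. ∎

## 3 Running Programs in Top-$p$ Hidden Markov Models

We first reduce computation to one comparison per time step. We then store this computation in small differences between probabilities. Mixing shrinks the differences, but a common positive factor changes no comparison.

### 3.1 One Comparison per Time Step

A counter machine has nonnegative integer counters and three kinds of instructions:

- An *increment* raises a counter and jumps.
- A *test* jumps to one place if a counter is zero. Otherwise, it decrements the counter and jumps to another place.
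- A *halt* stops the machine.

There is a fixed counter machine whose set $H\subseteq\mathbb N$ of halting inputs is undecidable [18]. By inserting increments of a spare counter, we may assume that no instruction jumps to itself.

**Lemma 3.1 (One Comparison Suffices).** *There are a dimension $d$, a rational matrix $L$, a rational vector $R$, rational linear forms $g,\ell$, and a computable sequence $v^{(i)}\in\mathbb Z^d$ with the following property. Along the recursion*
$$v_0=v^{(i)},\qquad v_{t+1}=Lv_t+R\,|g(v_t)|,$$
*$g(v_t)$ is always odd and $\ell(v_t)$ is always even. Moreover, $\ell(v_t)<-|g(v_t)|$ for some $t$ if and only if $i\in H$.*

*Proof.* Let $I_j\in\{0,1\}$ indicate that instruction $j$ is current. We form a list of $m$ *moves*, each with a *guard*. An increment $j$ contributes one move with guard $I_j$. A test $j$ of counter $c$ contributes two consecutive moves: the zero branch with guard $I_j-c$, followed by the decrement branch with guard $I_j$. All guards are integers that are at most $1$.

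Scan the list cyclically from its beginning, and execute a move when its guard equals $1$. A decrement branch is executed only if the zero branch has just failed, so this simulates the machine. Until the machine halts, every full scan executes a move. Executing move $j$ adds a fixed integer $W_{j'j}$ to guard $j'$, and $W_{jj}=-1$ for all $j$.

Next, we make the scan independent of time. Take slots indexed by $\mathbb Z_N$, where $N=2^{m+1}$, and store guard $j$ in slot $2^j$. The differences $2^{j'}-2^j$ with $j'\ne j$ are distinct and nonzero modulo $N$. Thus we can define $w(2^{j'}-2^j)=W_{j'j}$ for all $j,j'$, and $w=0$ elsewhere.

At time $t$, let $z_t=1$ if slot $t$ contains $1$, and $z_t=0$ otherwise. Add $z_tw(s-t)$ to each slot $s$, and subtract $\max|w|$ from each unused slot. Unused slots start at $0$ and so never become positive. The used slots carry out the scan.

Let $a_t(s)$ be the content of slot $s+t$ at time $t$. Let $b_t(s)$ be $\max|w|$ if that slot is unused, and $0$ otherwise. Then
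$$a_{t+1}(s)=a_t(s+1)+z_tw(s+1)-b_t(s+1),\qquad b_{t+1}(s)=b_t(s+1).$$
Add two more coordinates, starting from $u_0=N$ and $\ell_0=0$:
$$u_{t+1}=u_t+Nz_t-1,\qquad \ell_{t+1}=\ell_t+2u_t.$$
Put $v_t=(a_t,b_t,u_t,\ell_t,1)$, $g(v_t)=2a_t(0)-1$, and $\ell(v_t)=\ell_t$. Since $a_t(0)\le1$, we have $z_t=(g(v_t)+|g(v_t)|)/2$. The recursion therefore has the required form and parities.

If the machine never halts, it executes at least $\lfloor t/N\rfloor$ moves before time $t$. Then $u_t>0$ and $\ell_t\ge0$ for all $t$. If it halts, then $z_t=0$ eventually, so $\ell_t=-t^2+O(t)$, whereas $|g(v_t)|=O(t)$. ∎

### 3.2 Embedding the Program

From here to the end of Section 4, $0<\varepsilon<\gamma<1$ are rational. The program will be a small perturbation of a base matrix $T_0$.

Given $T_0$, a positive distribution $x_*$, and a tolerance $\zeta>0$, a *perturbed run* consists of distributions $P_t$ and $x_t$ such that $P_0,x_0$ are within $\zeta$ of $x_*$ and
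$$\delta(P_{t+1},T_0P_t)\le\zeta,\qquad\delta(x_{t+1},T_0Q_t)\le\zeta.$$
Here $Y_t$, $Q_t$ and $e_t$ are as in Definition 2.2. We write $\xi=\zeta/(\gamma-\varepsilon)$.

**Lemma 3.2 (Stability).** *Let $T_0$ have mixing rate at least $\gamma$. If a perturbed run satisfies $T_0(x_*|_{Y_s})=x_*$ for all $s<t$, then $\delta(x_t,x_*)\le p\xi$ and $\delta(Q_t,x_*|_{Y_t})\le\xi$.*

*Proof.* The first inequality implies the second by Lemma 2.4. The first holds at time $0$ because $\zeta\le p\xi$. It propagates because $\zeta+(1-\gamma)\xi=p\xi$. ∎

**Definition 3.3 (Frame).** A *frame* consists of rational $x_*$ and $\zeta$ as above and a rational matrix
$$T_0=\gamma\pi\mathbf 1^\top+(1-\gamma)F,$$
where $\pi$ is a positive distribution and $F$ is stochastic. It has distinguished states: *switches* $g_1^\pm,\dots,g_k^\pm,h$, *registers* $r_0,\dots,r_d$, and a *sink* $r_*$. We require:

- **(F1)** For some $\alpha>0$, the vector $x_*$ and all columns of $T_0$ are *flat*: they have one value on all switches and $\alpha$ times that value on all registers.
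- **(F2)** $F_{ij}>0$ whenever $i,j$ are distinguished and $j\ne h$. Some two columns of $F$ have disjoint supports.
- **(F3)** In every perturbed run, each step up to and including the first one that discards $h$ keeps all registers and discards exactly $k$ switches.

A *program* is a rational matrix $E$ with zero column sums, supported on the entries $(i,j)$ with $i,j$ distinguished and $j\neq h$. For small $\lambda>0$, the matrix $F+\lambda E/(1-\gamma)$ is stochastic and has the same support as $F$. By (F2), $T=T_0+\lambda E$ is then positive and has mixing rate exactly $\gamma$. Also for small $\lambda$, its runs from priors within $\zeta$ of $x_*$ are perturbed runs of the frame.

**Lemma 3.4 (Embedding).** *Take a frame with $k=1$ and with $d$ as in Lemma 3.1. There are a positive rational $T$ of mixing rate $\gamma$ and a computable sequence of rational priors $P_0^{(i)}$ whose runs are perturbed runs of the frame. The run from $P_0^{(i)}$ discards $h$ at some time if and only if $i\in H$.*

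*Proof.* For $v\in\mathbb R^d$, define $\Phi v\in\mathbb R^S$ as follows. It equals the $j$-th coordinate of $v$ at $r_j$ for $1\le j\le d$, equals $\pm g(v)$ at $g_1^\pm$, and equals $\ell(v)$ at $h$. Its entry at the sink makes the sum zero, and all other entries vanish. Define the program
$$Eq=\Phi\Big(L\,\big(q(r_j)-q(r_0)\big)_{j=1}^d+R\,\big(q(g_1^+)+q(g_1^-)-q(r_0)/\alpha\big)\Big).$$
Let $T=T_0+\lambda E$ for a small rational $\lambda>0$. Let $P_0^{(i)}=x_*+s_0\Phi v^{(i)}$, with a rational $s_0>0$ small enough that this is a distribution within $\zeta$ of $x_*$.

We claim that, up to and including the first step that discards $h$,
$$x_t=\bar x_t+s_t\Phi v_t\quad\text{with }\bar x_t\text{ flat and }s_t>0.$$
Assume this at time $t$. The three switches have distinct masses, because $g(v_t)$ is odd and $\ell(v_t)$ is even. By (F3), exactly the lightest switch is discarded. It is $h$ if and only if $\ell(v_t)<-|g(v_t)|$.

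If it is not $h$, the heavier of $g_1^\pm$ survives, with mass $\bar x_t(r_0)/\alpha+s_t|g(v_t)|$ before normalization. Hence
$$x_{t+1}=T_0Q_t+\frac{\lambda s_t}{x_t(Y_t)}\,\Phi\big(Lv_t+R|g(v_t)|\big).$$
The vector $T_0Q_t$ is flat by (F1). This proves the claim, and Lemma 3.1 finishes the proof. ∎

## 4 Hardness of Bounding the Approximation Error

We now build two frames in which discarding $h$ once changes the error permanently. In the first, it ends all truncation. In the second, it makes the truncation errors accumulate.

### 4.1 Long-Run Approximation Error

Let $n_0=d+6$, with $d$ from Lemma 3.1.

**Lemma 4.1 (First Frame).** *Let $\varepsilon\le1/(4n_0)$ and $2\varepsilon<\gamma<1$. There is a frame with $k=1$ and $n_0$ states whose perturbed runs behave as follows. If $h$ is never discarded, then $\liminf_t e_t\ge(1-2n_0\varepsilon)\varepsilon/\gamma$. If $h$ is discarded, then no later step discards anything.*

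*Proof.* Let $B$ be the set of distinguished states, and add one further state $a$. Put $W=2d+7$. Let $\sigma$ be the distribution on $B$ with mass $1/W$ on each switch and $2/W$ on each other state. Define
$$m(y)=y\sigma+(1-y)\mathbf 1_a,\qquad \chi(q)=q(g_1^+)+q(g_1^-)-q(h),\qquad\tau=\frac{1-\gamma}{2W}.$$
Choose a rational $c<\varepsilon$ with $c>(1-\varepsilon)\varepsilon$ and $c(1+\tau/(2W))>\varepsilon$. Set
$$\beta=\frac{(W-1)c}{1-c},\qquad b=\beta+\frac c\gamma(1-\beta),\qquad x_*=m(Wc),\qquad\pi=m(b).$$
Then
$$\beta\le Wc<\tfrac12,\qquad 1-b=(1-\beta)(1-c/\gamma)\ge\tfrac14,\qquad\gamma b+(1-\gamma)\beta=Wc.\tag{1}$$
For distributions $q$, define
$$T_0q=m\big(\gamma b+(1-\gamma)q(B)\big)+\tau\chi(q)(\sigma-\mathbf 1_{r_*}).$$
Column $a$ of $F$ is $\mathbf 1_a$. The other columns are $\sigma$ or $\sigma\pm(\sigma-\mathbf 1_{r_*})/(2W)$, which have support $B$. Thus (F1) holds with $\alpha=2$, and (F2) holds. We take $\zeta$, and with it $\xi$, sufficiently small in terms of the constants above.

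*Before $h$ is discarded.* Near $x_*$, each switch has mass in $(\varepsilon/2,\varepsilon)$, and every other state has mass above $\varepsilon$. So exactly one state is discarded, and it is a switch. If $Y$ omits just $g_1^+$ or just $g_1^-$, then $x_*|_Y$ has $B$-mass $\beta$ and $\chi=0$. By (1), $T_0(x_*|_Y)=x_*$. Induction with Lemma 3.2 gives (F3).

Suppose that $h$ is never discarded. Then $Q_t(B)\le\beta+\xi$ for all $t$. On the other hand, $P_{t+1}(B)\ge\gamma b+(1-\gamma)P_t(B)-\zeta$, so $\liminf P_t(B)\ge b-\zeta/\gamma$. The claimed bound follows for small $\zeta$ from
$$b-\beta>(1-W\varepsilon)(1-\varepsilon)\frac\varepsilon\gamma>(1-2n_0\varepsilon)\frac\varepsilon\gamma.$$

*After $h$ is discarded.* At the first step that discards $h$, Lemma 3.2 gives
$$\beta-\xi\le Q_t(B)\le b+\xi,\qquad\chi(Q_t)\ge c/2.\tag{2}$$
We show that (2) prevents discarding in the next step and is preserved. Put $y=\gamma b+(1-\gamma)Q_t(B)$. By (1) and (2),
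$$Wc-(1-\gamma)\xi\le y\le b+(1-\gamma)\xi.$$
The masses under $T_0Q_t$ are as follows.

- Each switch has mass $(y+\tau\chi(Q_t))/W\ge c(1+\tau/(2W))-\xi$, and each register has twice as much.
- The sink has mass at least $2y/W-\tau Q_t(B)\ge3y/(2W)\ge 3c/2-\xi$.
- State $a$ has mass at least $1/4-\xi$.

For small $\zeta$, all these masses exceed $\varepsilon+\zeta$. Hence nothing is discarded, and $Q_{t+1}=x_{t+1}$. Its $B$-mass is within $\zeta\le\gamma\xi$ of $y$, and $\chi(Q_{t+1})\ge c-\xi-2\zeta\ge c/2$. So (2) holds again. ∎

**Theorem 4.2 (Zero Error or Almost the Full Bound).** *Let $\varepsilon\le1/(4n_0)$ and $2\varepsilon<\gamma<1$ be rational. There are a positive rational matrix with $n_0$ states and mixing rate $\gamma$, and a computable sequence of rational priors $P_0^{(i)}$, such that*
$$i\in H\ \Longrightarrow\ \lim_{t}e_t=0,\qquad\quad i\notin H\ \Longrightarrow\ \liminf_t e_t\ge(1-2n_0\varepsilon)\frac\varepsilon\gamma.$$
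*In particular, no algorithm separates the two cases.*

*Proof.* Apply Lemma 3.4 to the frame of Lemma 4.1. Once nothing is discarded, $Q_{t+1}=TQ_t$, so $e_{t+1}\le(1-\gamma)e_t$. ∎

### 4.2 Approximation Error over All Time Steps

We next drop the restrictions on $\varepsilon$ and $\gamma$, keeping only $\varepsilon<\gamma<1$. Fix a rational $\eta>0$ with $\varepsilon+\eta<\varepsilon/\gamma-\eta$. A run is *accurate* if $e_t\le\varepsilon+\eta$ for all $t$. It *fails* if $e_t\ge\varepsilon/\gamma-\eta$ for all large $t$. Thus an accurate run pays for about one truncation, and a failing run almost attains the bound of [1].

**Lemma 4.3 (Second Frame).** *There is an integer $C=C(\varepsilon,\gamma,\eta)$, which may be taken arbitrarily large, with the following property. For all $k\ge1$ and $d\ge0$, there is a frame with $n=C(k+d)$ states and $\zeta=n^{-4}$ in which every perturbed run satisfies:*

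1. *Up to and including the first step that discards $h$, we have $e_t\le\varepsilon+\eta$, and each kept state has $Q_t$-mass $(1+O(n^{-2}))/(pn)$.*
2. *If $h$ is ever discarded, the run fails.*

*The constants in $O(\cdot)$ depend only on $\varepsilon$ and $\gamma$.*

*Proof.* Put $b=\varepsilon/\gamma$. Take $C$ large and such that all sizes below are integers. Split $S$ into blocks $A$ and $B$ with $|B|=bn$, and put the $2k+1$ switches in $A$. Call $p|A|-k$ further states of $A$ and $p|B|-1$ states of $B$ *high*. Call the remaining $\varepsilon n-k$ states *low*. The registers and the sink are high states of $A$.

To obtain $\pi$, start from the uniform distribution. In each block $Z$, remove mass $|Z|/n^3$ evenly from the low states and spread it evenly over the high states. Switches keep mass $1/n$. Low and high states move down and up, respectively, by between $n^{-3}$ and $O(n^{-3})$.

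Let $x_*=\pi$. Column $j$ of $F$ is $\pi|_B$ for $j\in B\cup\{h\}$, and $\pi|_A$ otherwise. Conditions (F1) and (F2) hold. With $\beta(q)=q(B\cup\{h\})$, we have
$$T_0q=y\,\pi|_B+(1-y)\,\pi|_A,\qquad y=\varepsilon+(1-\gamma)\beta(q).\tag{3}$$
Since $\beta(\pi)=b+1/n$, we get $\delta(T_0\pi,\pi)\le1/n$. By contraction,
$$\delta(P_t,\pi)\le(\zeta+1/n)/\gamma\quad\text{for all }t.\tag{4}$$

*Before $h$ is discarded.* Let $x$ be within $\xi=O(n^{-4})$ of $\pi$. Its $\varepsilon n$ lightest states have mass at most $\varepsilon$, as in any distribution on $n$ states. Its $\varepsilon n+1$ lightest states have mass at least $(\varepsilon+1/n)(1-O(n^{-2}))>\varepsilon$. Low states are lighter than switches, which are lighter than high states. So exactly the low states and $k$ switches are discarded.

The kept set $Y$ has $\pi(Y)=p+n^{-2}$. If $h\in Y$, then $\pi(Y\cap(B\cup\{h\}))=b(p+n^{-2})$, and (3) gives $T_0(\pi|_Y)=\pi$. Induction with Lemma 3.2 proves (F3) and the claim on kept states. Moreover, by (4),
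$$e_t\le\delta(P_t,\pi)+\delta(\pi,x_t)+\delta(x_t,Q_t)\le\varepsilon+O(1/n).$$

*After $h$ is discarded.* At the first such step, $\beta(\pi|_{Y_t})\le b-1/n$. By Lemma 3.2,
$$\beta(Q_t)\le b-\frac1{2n}.\tag{5}$$
Whenever (5) holds, (3) shows that each state of $B$ has $x_{t+1}$-mass at most
$$\frac1n\Big(1-\frac{1-\gamma}{2n}+O(n^{-2})\Big),$$
while each state of $A$ has mass at least $(1-O(n^{-2}))/n$. So the states of $B$ are discarded first, and each has mass below $1/n$. Either all of $B$ is discarded, or $B$ loses mass at least $\varepsilon-1/n$.

In both cases, since $x_{t+1}(h)=O(1/n)$,
$$\beta(Q_{t+1})\le\frac{1-\gamma}{p}\,\beta(Q_t)+O(1/n).$$
The factor $(1-\gamma)/p$ is less than one. For large $n$, this preserves (5) and gives $\limsup Q_t(B)=O(1/n)$. Together with (4), it yields $\liminf e_t\ge b-O(1/n)$. ∎

**Theorem 4.4 (One Truncation or Almost the Full Bound).** *For all rational $0<\varepsilon<\gamma<1$ and all $\eta$ as above, there are a positive rational matrix of mixing rate $\gamma$ and a computable sequence of rational priors $P_0^{(i)}$ such that the run fails if $i\in H$ and is accurate if $i\notin H$.*

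*Proof.* Apply Lemma 3.4 to the frame of Lemma 4.3 with $k=1$. ∎

The two theorems limit every refinement of the bound of [1] that an agent can evaluate.

**Corollary 4.5.** *Consider algorithms that halt on every rational matrix and prior and return a rational number.*

1. *Under the assumptions of Theorem 4.2, an algorithm that always returns an upper bound on $\limsup e_t$ returns at least $(1-2n_0\varepsilon)\varepsilon/\gamma$ on some instance of mixing rate $\gamma$ whose error tends to zero.*
2. *Under the assumptions of Theorem 4.4, an algorithm that always returns an upper bound on $\sup e_t$ returns at least $\varepsilon/\gamma-\eta$ on some accurate instance of mixing rate $\gamma$.*

*Proof.* Otherwise, comparing the output with the stated value would decide $H$. ∎

### 4.3 Approximation Error under Rounding

Lemma 3.4 needs exact arithmetic, because its signals shrink over time. We now determine what remains under rounding. A *$\mu$-run* is defined like a run, except that we only require $\delta(x_{t+1},TQ_t)\le\mu$.

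In the *robust problem*, the input is a rational $T$ of mixing rate at least $\gamma$, a rational prior, and a rational $\mu>0$. We are promised that either all $\mu$-runs are accurate or all fail, and we must decide which.

**Theorem 4.6 (Robust Hardness).** *For fixed $\varepsilon,\gamma,\eta$ as in Theorem 4.4, the robust problem is PSPACE-complete. It is hard already for $\mu=n^{-8}$, on instances whose answer is unchanged when the prior and each column of $T$ are moved by at most $\mu$. For infinitely many $n$, some of these instances fail although $e_t\le\varepsilon+\eta$ during the first $2^{\Omega(n)}$ steps.*

*Proof. Membership.* Follow one $\mu$-run by rounding deterministically to distributions with polynomially many bits. Round $P_t$ in the same way. By contraction, the accumulated error in $P_t$ is at most $1/\gamma$ times the error of one rounding. We can thus keep it below a third of the gap between $\varepsilon+\eta$ and $\varepsilon/\gamma-\eta$. The rounded pair evolves deterministically in a set of exponential size. Polynomial space therefore suffices to test whether its distance ever exceeds the middle of the gap.

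*Networks.* Consider $k$ Boolean gates updated in parallel, where $z_{t+1,j}=1$ if and only if $\phi_j(z_t)>0$. Each $\phi_j$ is affine and takes odd values on Boolean vectors. Its coefficients are integers whose absolute values sum to at most $5k$. This covers COPY, NOT, and AND and OR of any fan-in.

Deciding whether gate $1$ ever becomes $1$ is PSPACE-hard, by the following standard reduction. Take a layered circuit for one step of a space-bounded machine and identify its output layer with its input layer. Initialize the input layer with the starting configuration and the inner layers with the values computed from it. Let gate $1$ be the acceptance bit of the input layer.

*Embedding.* Take the frame of Lemma 4.3 with $d=0$ and $C$ large. We represent $z_{t,j}=1$ by keeping $g_j^+$, and $z_{t,j}=0$ by keeping $g_j^-$. For $\phi_j(z)=w_{j0}+\sum_iw_{ji}z_i$, define a program by
$$(Eq)(g_j^\pm)=\pm\Big(w_{j0}q(r_0)+\sum_iw_{ji}q(g_i^+)\Big),\qquad (Eq)(h)=-(Eq)(r_*)=-10k\,q(g_1^+).$$
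Its columns have $1$-norm at most $30k^2\le n^2$. The positive entries of $F$ are at least $1/(2n)$. So $T=T_0+n^{-6}E$ is positive, has mixing rate $\gamma$, and has columns within $\zeta/2$ of those of $T_0$.

To obtain the prior from $\pi$, move mass $n^{-6}$ within each pair towards the state representing $z_{0,j}$. The construction takes polynomial time. Even after the changes allowed in the theorem, every $\mu$-run is a perturbed run, and its first top-$p$ set keeps $h$ and represents $z_0$.

Suppose that $h$ has been kept so far and $Y_t$ represents $z_t$. By Lemma 4.3, the masses of $g_j^\pm$ and $h$ under $x_{t+1}$ differ from their common mass under $T_0Q_t$ by
$$\frac{n^{-6}}{pn}\big(\pm\phi_j(z_t)+O(1/n)\big)\qquad\text{and}\qquad\frac{n^{-6}}{pn}\big(-10k\,z_{t,1}+O(1/n)\big),$$
respectively. The $O(1/n)$ terms absorb the perturbations of total size $2\mu$.

If $z_{t,1}=0$, the $k$ lightest switches are the lighter members of the pairs. Then $Y_{t+1}$ keeps $h$ and represents $z_{t+1}$. If $z_{t,1}=1$, then $h$ is the lightest switch and is discarded. By Lemma 4.3, the run fails if gate $1$ ever becomes $1$, and it is accurate otherwise.

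*Delay.* An $m$-bit counter can be incremented by $O(m)$ of our gates in constant depth. Start it at zero and let gate $1$ be its leading bit. Then $n=O(m)$, and $h$ is first discarded after at least $2^{m-1}$ steps. ∎

## 5 Top-$p$ Prediction in Almost Every Model

Theorem 4.6 shows that long computations occur on open sets of models. We now show that undecidability is confined to a null set of matrices. Fix any $n\ge2$ and $p\in(0,1)$. Measure means Lebesgue measure on the affine space of matrices with column sums one.

A *wall* is one of the linear forms $x_i-x_j$ with $i\ne j$, or $x(Y)-p\,x(S)$ with $\emptyset\ne Y\subsetneq S$. A distribution is *critical* if some wall vanishes on it. For a noncritical distribution, the signs of the walls determine the top-$p$ set.

Fix $0<a<1/n$. Let $X$ be the set of distributions with all entries at least $a$, and let $K$ be the set of matrices with columns in $X$. For nonempty $Y$, let $D_Y$ be the coordinate projection onto $Y$, and put $f^T_Y(x)=TD_Yx/x(Y)$. For a word $w=(Y_1,\dots,Y_t)$ of nonempty sets, put $f_w^T=f^T_{Y_t}\circ\dots\circ f^T_{Y_1}$. For $T\in K$, these maps send $X$ into $X$. The word is *admissible* for $(T,x)$ if each $Y_i$ is a top-$p$ set of $f^T_{(Y_1,\dots,Y_{i-1})}(x)$.

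We use Hilbert's metric $d_H(x,x')=\max_{i,j}\ln\frac{x_ix'_j}{x_jx'_i}$. On $X$, it is bi-Lipschitz equivalent to the Euclidean metric and has finite diameter $\Delta$. It satisfies $\delta\le 1-e^{-d_H}\le d_H$, so every wall is $2$-Lipschitz for $d_H$. By Birkhoff's theorem [19], a rectangular matrix with entries in $[a,1]$ contracts $d_H$ by the factor $\kappa=(1-a)/(1+a)$. Deleting coordinates does not increase $d_H$. Hence
$$d_H\big(f^T_w(x),f^T_w(x')\big)\le\kappa^{|w|}d_H(x,x')\qquad(T\in K,\ x,x'\in X).\tag{6}$$

### 5.1 Few Sequences of Top-$p$ Sets

The run in Lemma 3.4 may come arbitrarily close to a tie in every step. We first show that a typical matrix permits only boundedly many exact ties along any word.

**Lemma 5.1 (Few Critical Steps).** *For almost every $T\in K$, the following holds for all $x\in X$ and all sequences $Y_1,Y_2,\dots$ of nonempty sets. The point $f^T_{(Y_1,\dots,Y_t)}(x)$ is critical for at most $n^2$ times $t\ge0$.*

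*Proof.* Consider first a word with $|Y_1|=r$ and $|Y_t|\ge r$ for all $t$. Take times $1\le t_1<\dots<t_r$ and walls $\varphi_1,\dots,\varphi_r$, written as rows. We claim that, for almost every $T$, the rows
$$\varphi_j\,TD_{Y_{t_j}}\cdots TD_{Y_1},\qquad j=1,\dots,r,\tag{7}$$
are independent. They are supported on $Y_1$, so independence means that one determinant, a polynomial in $T$, is nonzero. It suffices to find one real matrix with column sums one for which this holds.

Put $v_1=\mathbf 1^\top$. Choose rows $v_2,\dots,v_r$ such that, for all $k\le r$, all $Y$ with $|Y|\ge r$, and all walls $\varphi$, both lists
$$(v_1D_Y,\dots,v_kD_Y)\qquad\text{and}\qquad(v_1D_Y,\dots,v_{k-1}D_Y,\varphi)\tag{8}$$
are independent. Each single condition can be met: a wall has coefficients of both signs, so it is not a multiple of $v_1D_Y$, and fewer than $|Y|$ vectors cannot span all rows supported on $Y$. The conditions are finitely many polynomial non-vanishing conditions, so a generic choice meets them all.

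Next, choose generic columns $u_1,\dots,u_r$, so that each list in (8) has a nonzero determinant when paired with $u_1,\dots,u_k$. Rescale $u_1$ and subtract multiples of it from the others to get $\mathbf 1^\top u_1=1$ and $\mathbf 1^\top u_i=0$ for $i>1$. The determinants stay nonzero. The matrix
$$T(s)=\sum_{i=1}^r s^{i-1}u_iv_i$$
has column sums one. By the Cauchy–Binet formula, it sends an exterior product $\omega$ of $k$ rows to
$$s^{k(k-1)/2}\Big(\langle\omega,u_1\wedge\dots\wedge u_k\rangle\,v_1\wedge\dots\wedge v_k+O(s\|\omega\|)\Big)\qquad(s\downarrow0).\tag{9}$$

We build the rows (7) backwards, starting from an empty list. For $t=t_r,\dots,1$, first append $\varphi_j$ if $t=t_j$, and then multiply all rows by $T(s)D_{Y_t}$. If the list has $k$ rows after stage $t$, their exterior product has the form
$$s^m\big(c\;v_1D_{Y_t}\wedge\dots\wedge v_kD_{Y_t}+O(s)\big),\qquad c\ne0.$$
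This follows by induction from (9), because the leading term before each multiplication is the exterior product of a list in (8), up to a nonzero factor. After stage $1$, the product is nonzero for small $s>0$. This proves the claim.

There are countably many choices of words, times and walls, so almost every $T$ satisfies all instances of the claim. Now take any sequence of sets, and group the times $t\ge1$ by $r=\min_{t'\le t}|Y_{t'}|$. Each nonempty group is an interval that begins with a set of size $r$. If it contained $r$ critical times, the corresponding rows (7) would annihilate a vector that is positive on this set, contradicting the claim. Including time $0$, there are at most $1+\sum_{r\le n}(r-1)\le n^2$ critical times. ∎

**Lemma 5.2 (Few Admissible Words).** *Let $T_*$ lie in the interior of $K$ and satisfy the conclusion of Lemma 5.1. For each $\theta>0$, it has an open neighborhood $U\subseteq K$ such that only $O(e^{\theta t})$ words of length $t$ are admissible for some $(T,x)\in U\times X$.*

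*Proof.* Let $N=2^{n^3}$ and fix an integer $l\ge(\ln N)/\theta$. For $x\in X$, generate words of length $l$ under $T_*$ as follows. At a noncritical point, follow its top-$p$ set. At a critical point, allow every nonempty set. Each path branches at most $n^2$ times, so at most $N$ words arise.

Every other word of length $l$ uses a wrong set at a noncritical point. By continuity, it is inadmissible throughout a neighborhood of $(T_*,x)$. By compactness of $X$, there are therefore $\varrho>0$ and a neighborhood $U$ of $T_*$ with the following property: for each $V\subseteq X$ of $d_H$-diameter at most $\varrho$, at most $N$ words of length $l$ are admissible somewhere in $U\times V$.

Choose $m$ with $\Delta\kappa^m\le\varrho/2$. By (6) and continuity, we can shrink $U$ so that $\{f^T_w(x):T\in U,\ x\in X\}$ has diameter at most $\varrho$ for each word $w$ of length $m$. In an admissible word, any $m$ consecutive letters then leave at most $N$ choices for the next $l$. The number of admissible words of length $t$ is thus at most $2^{nm}N^{\lceil t/l\rceil}$. ∎

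### 5.2 Convergence to Cycles

We next show that, for each single word, few matrices lead close to a tie. Let $x^\circ$ be the uniform distribution.

**Lemma 5.3 (Near Ties Are Rare).** *There are $C',\nu>0$, depending only on $n,p,a$, such that for all nonempty words $w$, all walls $\varphi$, and all $\tau\in(0,1]$,*
$$\operatorname{Leb}\{T\in K:\ |\varphi(f^T_w(x^\circ))|\le\tau\}\le C'\tau^\nu.$$

*Proof.* We first extend these functions to a common complex domain, by the method used for entropy rates in [20]. By (6), there is an $m$ such that all $f^T_w$ with $|w|=m$ and $T\in K$ are $1/4$-Lipschitz on $X$ in the Euclidean norm. Let $K_\varrho$ and $X_\varrho$ denote the open $\varrho$-neighborhoods in the complexified affine spaces. Both are convex.

For small $\varrho$, the finitely many rational maps $f_w$ with $|w|\le m$ are holomorphic on $K_\varrho\times X_\varrho$, and those with $|w|=m$ are $1/2$-Lipschitz in $x$. For a sufficiently small $\varrho'<\varrho$ and all $T\in K_{\varrho'}$, each of these maps sends $X$ into $X_{\varrho/2}$. Those with $|w|=m$ therefore send $X_\varrho$ into itself. Split any word into an initial part shorter than $m$ and blocks of length $m$. This shows that the functions $T\mapsto\varphi(f^T_w(x^\circ))$ are holomorphic and uniformly bounded on $K_{\varrho'}$.

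By Montel's theorem, their closure $\mathcal F$ under locally uniform convergence is compact. Fix a noncritical $\pi\in X$. At $T=\pi\mathbf 1^\top$, each member of $\mathcal F$ takes one of the finitely many nonzero values $\varphi(\pi)$. So no member vanishes identically.

For each $(\psi,T)\in\mathcal F\times K$, some derivative of $\psi$ of an order $j\ge0$ in a real direction is therefore nonzero at $T$. It stays bounded away from zero for all functions near $\psi$, on a ball around $T$. If $j=0$, small sublevel sets miss this ball.

For $j\ge1$, we use the classical sublevel estimate (see [21]): if a smooth real function satisfies $|\psi^{(j)}|\ge c$ on an interval, then $\{|\psi|\le\tau\}$ has length at most $C_j(\tau/c)^{1/j}$. Fubini's theorem gives measure $O(\tau^{1/j})$ in the ball. Finitely many such neighborhoods cover $\mathcal F\times K$, which proves the lemma. ∎

**Theorem 5.4 (Almost Every Model).** *For all $n\ge2$ and $p\in(0,1)$, there is an open set $\mathcal G$ of positive stochastic matrices, of full measure among stochastic matrices, with the following properties.*

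1. *For each $T\in\mathcal G$, every run has eventually periodic top-$p$ sets and converges exponentially to one of finitely many cycles.*
2. *For rational $p$, an algorithm computes $\sup_te_t$ and $\limsup_te_t$ to any requested precision, given a rational $T\in\mathcal G$ and a rational prior.*

*Proof. The set $\mathcal G$.* Fix $a$, take $\nu$ from Lemma 5.3, and choose $\theta>0$ with $e^\theta\kappa^\nu<1$. Take $T_*$ and $U$ as in Lemma 5.2. Let $\mathcal B_t$ consist of all $T\in U$ with
$$|\varphi(f^T_w(x^\circ))|\le3\Delta\kappa^t$$
for some wall $\varphi$ and some word $w$ of length $t$ that is admissible somewhere in $U\times X$. This set is closed in $U$. By Lemmas 5.2 and 5.3, its measure is $O(e^{\theta t}\kappa^{\nu t})$, which tends to zero. Hence $\bigcup_{t\ge1}(U\setminus\mathcal B_t)$ is open and has full measure in $U$.

Let $\mathcal G$ be the union of these sets over all $a$ and $T_*$. The neighborhoods $U$ cover almost all stochastic matrices, and countably many of them suffice. So $\mathcal G$ is open and has full measure.

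*Periodicity.* Let $T\in U\setminus\mathcal B_t$. In any run, $x_s\in X$ for $s\ge1$. For $s>t$, we have $x_s=f^T_w(x_{s-t})$ for an admissible word $w$ of length $t$. By (6), every wall satisfies
$$|\varphi(x_s)|>3\Delta\kappa^t-2\Delta\kappa^t=\Delta\kappa^t.\tag{10}$$
Choose $m\ge t$ with $2\kappa^m\le\kappa^t$. By (6) and (10), two points at times beyond $m$ that are preceded by the same $m$ top-$p$ sets have the same wall signs. The next set is thus a function of the previous $m$ sets, and this function is the same for all runs. So the sets are eventually periodic, with finitely many possible cycles. For a period word $w$, the map $f^T_w$ is a contraction of $X$, which gives exponential convergence.

*Computation.* Given $T$ and a precision $\eta$, compute its mixing rate $\gamma>0$ and a rational $a$ with $T\in K$. Simulate the run exactly. Search for times $1\le t_1<t_2$ and a rational $\mu\in(0,\eta)$ such that
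$$(1-\gamma)^{t_1}<\eta,\qquad d_H(x_{t_1},x_{t_2})<(1-\kappa)\mu,\qquad|\varphi(x_s)|>2\mu$$
for all walls $\varphi$ and all $s\in[t_1,t_2)$. Such strict inequalities can be verified in finite time when they hold. The search ends, by (10) and compactness of $X$.

Any point of $X$ within $d_H$-distance $\mu$ of $x_{t_1}$ follows the same top-$p$ sets for $t_2-t_1$ steps. It then lies within $\kappa\mu+(1-\kappa)\mu=\mu$ of $x_{t_1}$ again. Now let $s'\ge t_1$, and let $s\in[t_1,t_2)$ be congruent to $s'$ modulo $t_2-t_1$. Then $\delta(Q_{s'},Q_s)\le\mu$ and $\delta(P_{s'},P_s)\le(1-\gamma)^{t_1}$, so $|e_{s'}-e_s|\le2\eta$. The errors before time $t_2$ therefore determine both quantities up to $2\eta$. ∎

## 6 Conclusion

HMM$_{off}$ and HMM$_{on}$ share the error bound $(1-p)/\gamma$, but they differ in how far an agent can improve on it. For $\gamma>2(1-p)$, a short simulation determines the offline error. For online prediction with $1-p<\gamma<1$, no algorithm can always tell whether the truncation errors accumulate. If in addition $p$ is close enough to one and $\gamma>2(1-p)$, no algorithm can separate a vanishing error from one that almost attains the bound.

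These statements need exact arithmetic and exceptional matrices, since almost every matrix leads to cycles and a computable error. Stability under rounding and perturbation, however, still leaves a PSPACE-complete problem, and a run may look accurate for exponentially many steps before it fails. The smallest number of states for which the long-run error is uncomputable remains open.
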